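# Signal–Idler Entanglement in Quantum Reading: A Low-Contrast Threshold at Half Reflectivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** In quantum reading, light entangled with an idler beam can read an optical memory better than any classical light of the same energy. We ask when the idler is responsible for this gain. For a pure-loss cell with reflectivities $r_0<r_1$ and $r_0+r_1\le1$, we bound the Chernoff exponent per photon of every transmitter that is separable between signal and idler, allowing arbitrary states of any number of signal modes. Weak two-mode squeezed light beats this bound if $r_1\le 9r_0$. The bound is exact for $r_0+r_1=1$, where an idler doubles the best exponent. In the limit of low contrast around a reflectivity $r$, there is a sharp threshold. For $r<1/2$, separable transmitters gain nothing over a laser at leading order, while entangled ones multiply the exponent by $1/(1-r)$. For $r>1/2$, the whole factor is available without any idler. The same threshold holds for strictly lossy passive linear objects with finitely many spatial modes.

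---

Pirandola showed that an Einstein–Podolsky–Rosen (EPR) transmitter, made of two-mode squeezed vacua, can discriminate two reflectivities better than every classical transmitter of the same signal energy [1]. Such a transmitter is non-classical, and it is also entangled with an idler kept by the reader. The second feature is a separate resource, and it need not be the cause of the gain. Number states use no idler, yet they minimize the output fidelity, and they minimize the Chernoff bound when one reflectivity equals $1$ [2]. They are also optimal for *estimating* a reflectivity, whatever its value [3, 4].

When idlers are allowed, optimal transmitters can be taken with a number-diagonal signal [5]. Much less is known without them. Particular families have been compared with EPR light [2, 6, 7]. Coherent states are optimal among idler-free probes in an asymmetric version of target detection [8], and the general idler-free problem has recently been reduced to pure states [9]. For two nonzero reflectivities, the only bound we know that covers all idler-free states is Nair's fidelity bound [2]. That bound also holds for entangled transmitters, so it cannot separate the two classes.

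In this Letter we prove a bound that does separate them, for cells that reflect at most half of the light on average. It shows that, for a wide range of these cells, the error exponent of EPR light exceeds that of every idler-free source, however non-classical. We also show that sufficiently bright cells need no idler. At low contrast the two regimes meet at reflectivity $1/2$, where the best idler-free gain jumps from $1$ to $2$.

We use the pure-loss model of Ref. [1]. A cell stores a bit $u$ in its reflectivity $r_u$, with $0<r_0<r_1<1$. We put
$$q_u=1-r_u,\qquad \delta=\sqrt{r_1}-\sqrt{r_0},\qquad \mu=\sqrt{r_0r_1}+\sqrt{q_0q_1}.$$
A transmitter $T(M,L,\rho)$ is a state $\rho$ of $M$ signal modes and $L$ idler modes. Its total signal photon number has distribution $p_n$ and mean $N\in(0,\infty)$, called the energy. The signals are attenuated by $r_u$ and reach the receiver together with the idlers, in a state $\sigma_u$. The minimum error probability for equiprobable bits is $P_{err}(T)$.

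Our figure of merit is the Chernoff exponent per photon,
$$\xi(T)=-\frac1N\ln\inf_{0<s<1}Q_s(\sigma_0,\sigma_1),\qquad Q_s(\sigma_0,\sigma_1)=\mathrm{Tr}\,\sigma_0^s\sigma_1^{1-s}.$$
With $\ell$ copies of $T$ and an optimal joint measurement, the error probability is $\exp[-\ell N\xi(T)+o(\ell)]$ [10–12].

We call $T$ *separable* if $\rho$ is a mixture of products of a signal state and an idler state. This includes every transmitter with $L=0$. The signal modes may be arbitrarily entangled with one another. Let $\xi_c\le\xi_{sep}\le\xi_{all}$ be the suprema of $\xi(T)$ over classical, separable and arbitrary transmitters, with $M$, $L$ and $N$ unrestricted. It is known that [1, 2]
$$\xi_c=\delta^2,\qquad \xi_{all}\le-2\ln\mu. \tag{1}$$
Where does $\xi_{sep}$ lie between these values? Our first result is a counterpart of the classical discrimination bound of Ref. [1]. All proofs are in the Appendix.

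**Theorem 1 (separable discrimination bound).** *Let $r_0+r_1\le1$. For every separable transmitter and every $s\in(0,1)$,*
$$Q_s(\sigma_0,\sigma_1)\ \ge\ \sum_np_n(1-\delta^2)^n\ \ge\ (1-\delta^2)^N. \tag{2}$$
*Hence $\delta^2\le\xi_{sep}\le\kappa:=-\ln(1-\delta^2)$.*

The reason is that the lost light can reproduce the state which the receiver would have obtained for the *opposite* bit. It is therefore at least as informative as the reflected light. The two Chernoff exponents must share a fixed total, so the receiver gets at most half of it. An entangled idler can evade this argument, because the environment need not have a copy of it. The exchange symmetry between reflected and lost light is familiar from the antidegradability of lossy channels [13] and from work on balanced beam splitters [14]. Here it is combined with an exchange of the two hypotheses.

Since $\kappa=\delta^2+O(\delta^4)$, separable light can improve very little on a laser at low contrast. The EPR transmitter $T_{M,N}$, made of $M$ identical two-mode squeezed vacua with total signal energy $N$, does better. Put
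$$w=\delta^2+\tfrac12(\sqrt{q_0}-\sqrt{q_1})^2 .$$

**Theorem 2 (entanglement advantage).** *Let $r_0+r_1\le1$ and $r_1\le9r_0$. Then $w>\kappa$, and $\liminf_{M\to\infty}\xi(T_{M,N})\ge w$ for every $N$. Thus sufficiently broadband EPR light has a larger exponent than every separable transmitter.*

The bound of Theorem 1 cannot be improved on the boundary of its range.

**Theorem 3 (complementary memory).** *Let $r_0+r_1=1$. Then $\xi_{sep}=\kappa=-\ln\mu$, and a single photon attains this value. Moreover, $\xi_{all}=2\xi_{sep}$.*

The proof shows that the upper bound in Eq. (1) can be approached for every memory. As an illustration, take $r_0=0.3$ and $r_1=0.4$. Separable transmitters improve the classical exponent by less than $0.4\%$, EPR transmitters by more than $26\%$, and the best entangled transmitters by about $54\%$.

Bright memories behave in the opposite way.

**Theorem 4 (bright memory).** *Let $r_0>1/2$ and $2\sqrt{r_0q_0}\le\mu^2$. Then $\xi_{sep}=\xi_{all}=-2\ln\mu$, and this value is approached by pure transmitters with $L=0$. The hypotheses hold whenever $r_0\ge4/5$.*

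The idler's job is to keep a coherent record of how many photons were sent. If most photons return, that record can be hidden in the signal itself, as in an erasure code.

Together, these results settle the question at low contrast.

**Theorem 5 (threshold reflectivity).** *Let $r_0,r_1\to r\in(0,1)$. Then $\xi_{all}/\xi_c\to1/(1-r)$, and*
$$\frac{\xi_{sep}}{\xi_c}\ \longrightarrow\ \begin{cases}1,& r<1/2,\\[2pt] 1/(1-r),& r>1/2.\end{cases}$$

At $r=1/2$ there is no limit. The ratio tends to $1$ along complementary memories and to $2$ along the memories of Theorem 4.

*Finite energy.* The comparison in Ref. [1] is made at a fixed total energy. We obtain one of the same kind when the transmitter consists of pulses that are small compared with this total. Say that $T$ has *block energy* $N_b$ if $\rho$ is a mixture of tensor products of separable transmitters, each of energy at most $N_b$. The factors may differ and may each occupy any number of modes.

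**Theorem 6 (finite-energy bound).** *Let $r_0+r_1\le1$. Every transmitter with energy $N$ and block energy $N_b$ satisfies*
$$P_{err}(T)\ge\mathcal S(N,N_b):=\tfrac14\exp\!\left[-\kappa N-3(\kappa N)^{3/4}(2+\kappa N_b)^{1/4}\right].\tag{3}$$
*If also $r_1\le9r_0$ and*
$$N\ge\Big(\frac{4\kappa}{w-\kappa}\Big)^4\Big(N_b+\frac2\kappa\Big),\tag{4}$$
*then $P_{err}(T_{M,N})<\mathcal S(N,N_b)$ for all sufficiently large $M$.*

Thus $\kappa$ remains an upper bound on the exponent when the pulses grow with the total energy, provided that $N_b=o(N)$.

*Lossy idlers.* The proofs of Eqs. (2) and (3) use separability only through a weaker property. Call $\rho_{SI}$ *two-extendible* if some state $\rho_{SII'}$ has both its $SI$ and $SI'$ marginals equal to $\rho_{SI}$. Any state becomes two-extendible when its idlers are stored with efficiency $\eta\le1/2$: attenuate them by $2\eta$ and divide them on a balanced beam splitter. Hence, for $r_0+r_1\le1$, Eq. (2) also applies to every entangled transmitter with such a storage efficiency.

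*General objects.* Barcodes, phase-encoded cells and diffracting patterns act on the amplitudes of $D$ spatial modes through a $D\times D$ contraction matrix $Z_u$, with vacuum noise. We allow any number of temporal copies of these modes and define the three exponents as before. Matrix norms are operator norms.

**Theorem 7 (passive objects).** *Let $Z_0=Z$ and $Z_1=Z+tY$, with $\|Z\|<1$ and $Y\ne0$. Put $g=\|(1-ZZ^\dagger)^{-1/2}Y\|^2$. As $t\to0$, we have $\xi_c/t^2=\|Y\|^2$, $\xi_{all}/t^2\to g$, and*
$$\frac{\xi_{sep}}{t^2}\ \longrightarrow\ \begin{cases}\|Y\|^2,&\|Z\|^2<1/2,\\ g,&\|Z\|^2>1/2.\end{cases}$$

The threshold is set by the brightest mode of the object, even if that mode carries no information about the bit.

*Conclusion.* For pure-loss memories of low contrast, the leading-order gain in the error exponent requires signal–idler entanglement below half reflectivity and requires none above it. This threshold does not appear in loss estimation, where number states are optimal at every reflectivity.

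Some questions remain open. At finite contrast we have determined $\xi_{sep}$ exactly only for the memories of Theorems 3 and 4. We have not shown that $P_{err}\ge e^{-\kappa N-o(N)}$ for one arbitrary idler-free pulse carrying the whole energy. We have not treated thermal noise. Finally, our idler-free transmitters for bright memories are broadband and non-Gaussian, and simpler ones would be of practical interest.

---

# Appendix

Section I collects the standard facts that we use. Section II proves the separable discrimination bound for general objects and then its finite-energy form. Section III compares it with the EPR transmitter. Section IV treats complementary and bright memories, and Sec. V takes the low-contrast limit.

## I. Preliminaries

The following facts hold on separable Hilbert spaces, for $0<s<1$.

The quantity $Q_s$ is at most $1$, is jointly concave, and cannot decrease when the same channel acts on both states [15]. Consequently, if a measurement errs with probability $e_u$ when the bit is $u$, then
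$$Q_s(\sigma_0,\sigma_1)\le e_0^s+e_1^{1-s}.\tag{5}$$
We also have [10, 12, 16]
$$\tfrac14Q_{1/2}^2\le P_{err}\le\tfrac12Q_s.\tag{6}$$

Let $\sigma_0=\sum_i\lambda_i|x_i\rangle\langle x_i|$ and $\sigma_1=\sum_j\lambda'_j|x'_j\rangle\langle x'_j|$ in orthonormal bases. The Nussbaum–Szkoła distributions [11] are
$$P_0(i,j)=\lambda_i|\langle x_i|x'_j\rangle|^2,\qquad P_1(i,j)=\lambda'_j|\langle x_i|x'_j\rangle|^2 .$$
They factorize for product states and satisfy
$$\sum P_0^sP_1^{1-s}=Q_s,\qquad P_{err}\ge\tfrac14\sum\min(P_0,P_1).\tag{7}$$

For a contraction $V$ between one-photon spaces, let $\Gamma(V)$ act as $V^{\otimes n}$ on the $n$-photon sector. Then $\Gamma(V)^\dagger\Gamma(V')=\Gamma(V^\dagger V')$. If $V$ is an isometry, written as a column of blocks one of which is $Z$, then $\Gamma(V)$ dilates the channel of the object $Z$. A memory cell is the case $Z_u=\sqrt{r_u}$.

## II. Separable discrimination bound

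### A. Chernoff exponent

We begin with an elementary trade-off between the two parts of a pure state.

**Lemma 8.** *Let $\Psi_0,\Psi_1$ be unit vectors of a bipartite system. Let $\sigma_u$ and $\tau_u$ be the marginals of $\Psi_u$ on the two parts. Then*
$$|\langle\Psi_0|\Psi_1\rangle|^2\le Q_s(\sigma_0,\sigma_1)\,Q_{1-s}(\tau_0,\tau_1).$$

**Proof.** Take Schmidt decompositions $\Psi_0=\sum_i\sqrt{\lambda_i}\,x_i\otimes y_i$ and $\Psi_1=\sum_j\sqrt{\lambda_j'}\,x_j'\otimes y_j'$. Then
$$\langle\Psi_0|\Psi_1\rangle=\sum_{i,j}\Big[\lambda_i^{s/2}(\lambda_j')^{(1-s)/2}\langle x_i|x_j'\rangle\Big]\Big[\lambda_i^{(1-s)/2}(\lambda_j')^{s/2}\langle y_i|y_j'\rangle\Big].$$
The squared moduli of the first brackets sum to $Q_s(\sigma_0,\sigma_1)$, and those of the second to $Q_{1-s}(\tau_0,\tau_1)$. Apply the Cauchy–Schwarz inequality. ∎

**Theorem 9.** *Let $Z_0^\dagger Z_0+Z_1^\dagger Z_1\le1$ and $\delta:=\|Z_1-Z_0\|<1$. Then Eq. (2) holds for every two-extendible transmitter.*

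**Proof.** Adding temporal modes replaces $Z_u$ by $Z_u\otimes1$ and preserves the hypotheses, so we may regard $Z_u$ as acting on all signal modes. Put $C=(1-Z_0^\dagger Z_0-Z_1^\dagger Z_1)^{1/2}$ and define the isometries
$$V_0=\begin{pmatrix}Z_0\\Z_1\\C\end{pmatrix},\qquad V_1=\begin{pmatrix}Z_1\\Z_0\\C\end{pmatrix}.$$
Call the three groups of output modes $R$, $R'$ and $E$. We have
$$V_0^\dagger V_1=1-(Z_1-Z_0)^\dagger(Z_1-Z_0)\ge1-\delta^2>0.$$

Let $\psi$ purify the extension $\rho_{SII'}$, and put $\Psi_u=\Gamma(V_u)\psi$, with $\Gamma(V_u)$ acting on $S$. Since $(V_0^\dagger V_1)^{\otimes n}\ge(1-\delta^2)^n$,
$$\langle\Psi_0|\Psi_1\rangle=\mathrm{Tr}\big[\rho_S\,\Gamma(V_0^\dagger V_1)\big]\ge\sum_np_n(1-\delta^2)^n.\tag{8}$$

The marginal of $\Psi_u$ on $RI$ is $\sigma_u$, and its marginal on $R'I'$ is $\sigma_{1-u}$. Let $\tau_u$ be its marginal on everything except $RI$. Discarding all but $R'I'$ gives
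$$Q_{1-s}(\tau_0,\tau_1)\le Q_{1-s}(\sigma_1,\sigma_0)=Q_s(\sigma_0,\sigma_1).$$
Lemma 8 now yields $|\langle\Psi_0|\Psi_1\rangle|^2\le Q_s(\sigma_0,\sigma_1)^2$. With Eq. (8), this is the first inequality in Eq. (2). The second is Jensen's inequality. ∎

A separable state is two-extendible, since the idler can be prepared twice in each term of the mixture. Taking $Z_u=\sqrt{r_u}$ proves Theorem 1.

### B. Finite energy

**Proof of Eq. (3).** The error probability is concave in $\rho$, and $\mathcal S(N,N_b)$ is convex in $N$. By Jensen's inequality it suffices to treat one tensor product, whose factors have energies $N_j\le N_b$. Put
$$a_j=\kappa N_j,\qquad a=\kappa N,\qquad h=\big[(2+\kappa N_b)/a\big]^{1/4}.$$
The claim is $P_{err}\ge\frac14e^{-a-3ah}$. If $h\ge1/2$, it follows from Eqs. (2) and (6), which give $P_{err}\ge\frac14e^{-2a}$. Assume $h<1/2$.

Let $P_{0,j},P_{1,j}$ be the Nussbaum–Szkoła distributions of factor $j$. Summing over their common support, define
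$$\Lambda_j(s)=\ln\sum P_{0,j}^sP_{1,j}^{1-s},\qquad\Lambda=\sum_j\Lambda_j .$$
These functions are convex, continuous on $[0,1]$ and smooth on $(0,1)$. Theorem 9 gives $-a_j\le\Lambda_j\le0$, so $-a\le\Lambda\le0$.

Let $s$ minimize $\Lambda$ on $[h,1-h]$, and let $\mathbb E$ denote expectation under the distribution $P_0^sP_1^{1-s}e^{-\Lambda(s)}$. The variables $X_j=\ln(P_{0,j}/P_{1,j})$ are independent under it, and their sum $X$ has mean $\Lambda'(s)$. The function $f(x)=\max\{sx,-(1-s)x\}$ is $1$-Lipschitz. Therefore, by Jensen's inequality,
$$\sum\min(P_0,P_1)=e^{\Lambda(s)}\,\mathbb E\,e^{-f(X)}\ge\exp\!\big[-a-f(\Lambda'(s))-\sqrt{\mathrm{Var}\,X}\big].\tag{9}$$

If $\Lambda'(s)>0$, then $s=h$, and convexity gives
$$\Lambda'(h)\le\frac{\Lambda(1)-\Lambda(h)}{1-h}\le2a.$$
The case $\Lambda'(s)<0$ is symmetric. In all cases $f(\Lambda'(s))\le2ah$.

For the variance, note that
$$\mathbb E\cosh(hX_j)=\frac{e^{\Lambda_j(s+h)}+e^{\Lambda_j(s-h)}}{2e^{\Lambda_j(s)}}\le e^{a_j}.$$
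Since $x\mapsto\cosh\sqrt x$ is convex, the number $y=h(\mathbb EX_j^2)^{1/2}$ satisfies $\ln\cosh y\le a_j$. Comparing derivatives shows that $\ln\cosh y\ge\sqrt{1+y^2}-1$. Hence $y^2\le a_j(2+a_j)$, and
$$\mathrm{Var}\,X\le a(2+\kappa N_b)/h^2=a^2h^2.$$
Substituting both estimates in Eq. (9) and using Eq. (7) proves the claim. ∎

## III. Comparison with the EPR transmitter

We use the broadband limit computed in the proof of the threshold-energy theorem of Ref. [1]:
$$\lim_{M\to\infty}Q_{1/2}\big(\sigma_0(T_{M,N}),\sigma_1(T_{M,N})\big)=e^{-Nw}.\tag{10}$$

**Proof of Theorem 2.** By Eq. (10) and Theorem 1, it suffices to prove $w>\kappa$. Since $q_0-q_1=r_1-r_0$,
$$w-\delta^2=\frac{\delta^2}{2}\,\frac{(\sqrt{r_0}+\sqrt{r_1})^2}{(\sqrt{q_0}+\sqrt{q_1})^2}.\tag{11}$$
The condition $r_1\le9r_0$ is equivalent to $\sqrt{r_0}+\sqrt{r_1}\ge2\delta$. It implies $r_0+r_1\ge2\delta^2$, so
$$(\sqrt{q_0}+\sqrt{q_1})^2\le4-2(r_0+r_1)\le4(1-\delta^2).$$
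Consequently
$$w-\delta^2\ge\frac{\delta^4}{2(1-\delta^2)}>\sum_{j\ge2}\frac{\delta^{2j}}j=\kappa-\delta^2.\qquad∎$$

**Proof of the second part of Theorem 6.** Define $a$ and $h$ as in Sec. II B. Condition (4) says that $4ah\le(w-\kappa)N$.

Because $r_0\le q_1$ and $r_1\le q_0$, Eq. (11) gives $w\le\frac32\delta^2\le\frac32\kappa$. Thus $h<1$, and $ah\ge ah^4\ge2>\ln2$. It follows that $(w-\kappa)N>3ah+\ln2$, which means $\frac12e^{-Nw}<\mathcal S(N,N_b)$. Equations (6) and (10) complete the proof. ∎

## IV. Complementary and bright memories

We use Nair's decomposition of the output according to the number of lost photons [2], and a nulling measurement of Kennedy's type [17].

### A. Choice of the photon-number distribution

Let $B_u(k|n)=\binom nkq_u^kr_u^{n-k}$ be the probability of losing $k$ photons out of $n$. We fix a set of pairs $(n,k)$, called *resolved*, in one of two ways:

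* **(i)** all pairs with $0\le k\le n$;
* **(ii)** the pairs with $0\le2k<n$, in which case we assume $r_0>1/2$.

With orthonormal vectors $|n,k\rangle$, define
$$\phi_{u,k}=\sum_{n:\,(n,k)\text{ resolved}}\sqrt{p_nB_u(k|n)}\;|n,k\rangle,\qquad \mathcal A(p)=\sum_k\frac{\langle\phi_{0,k}|\phi_{1,k}\rangle^2}{\|\phi_{1,k}\|^2}.$$
Terms with $\phi_{1,k}=0$ are omitted.

**Lemma 10.** *In either case, let $\nu\in(\mu,1)$. There is a constant $C$ such that, for every integer $n_0\ge1$, some finitely supported distribution $p$ on $\{n\ge n_0\}$ has mean at most $n_0+C$ and satisfies $\mathcal A(p)\le C\nu^{2n_0}$.*

**Proof.** First take $p_{n_0+j}=c(j+1)^{-3}$ for $j\ge0$, where $c$ normalizes. The mean is $n_0$ plus a constant. Put $k_0=\lfloor(n_0+1)q_1\rfloor$.

The $k$th term of $\mathcal A(p)$ is at most $\|\phi_{0,k}\|^2$. If $k<k_0$, then $k<n_0q_1$. Since all photon numbers are at least $n_0$, the terms with $k<k_0$ sum to at most
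$$\Pr[\mathrm{Bin}(n_0,q_0)\le n_0q_1]\le e^{-n_0\mathcal D(q_1\|q_0)}\le\mu^{2n_0}.$$
Here $\mathcal D$ is the binary relative entropy, and $\mathcal D(q_1\|q_0)\ge-2\ln\mu$ by Jensen's inequality.

For $k\ge k_0$, let $n_k$ be the largest $n$ with $\lfloor(n+1)q_1\rfloor=k$. Then $n_k\ge n_0$ and
$$n_k+1<(k+1)/q_1\le n_k+2.$$
In case (ii) we have $q_1<1/2$, so $n_k>2k$. Thus $(n_k,k)$ is resolved in both cases. Since $k$ is a mode of $\mathrm{Bin}(n_k,q_1)$, we have $B_1(k|n_k)\ge1/(n_k+1)$. Hence
$$\|\phi_{1,k}\|^2\ge c(n_k+1)^{-4}\ge c\,q_1^4(k+1)^{-4}.$$

Define $y>1$ by $\sqrt{r_0r_1}+y\sqrt{q_0q_1}=\nu$. The last display gives $\|\phi_{1,k}\|^{-2}\le C'y^{2k}$, with $C'$ independent of $k$ and $n_0$. By the binomial theorem, the terms with $k\ge k_0$ sum to at most
$$C'\Big(\sum_ky^k\langle\phi_{0,k}|\phi_{1,k}\rangle\Big)^2\le C'\Big(\sum_np_n\nu^n\Big)^2\le C'\nu^{2n_0}.$$

Finally, condition $p$ on $n\le n_1$. This does not increase its mean. As $n_1\to\infty$, each term of $\mathcal A$ converges to its untruncated value and is dominated by $c^{-1}$ times the untruncated $\|\phi_{0,k}\|^2$. By dominated convergence, a sufficiently large $n_1$ works. ∎

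### B. Complementary memories

**Proof of Theorem 3.** For any memory, consider the transmitter $\sum_n\sqrt{p_n}\,|n\rangle_S|n\rangle_I$. With $|n,k\rangle=|n-k\rangle_R|n\rangle_I$ and choice (i), its outputs are
$$\sigma_u=\sum_k|\phi_{u,k}\rangle\langle\phi_{u,k}|.$$
Guess $u=1$ on the span of the $\phi_{1,k}$, and $u=0$ on its complement. Then $e_1=0$ and $e_0=\mathcal A(p)$.

Letting $s\to1$ in Eq. (5) and using Lemma 10 gives
$$\xi_{all}\ge\frac{-2n_0\ln\nu-\ln C}{n_0+C}.$$
Let $n_0\to\infty$ and then $\nu\to\mu$. In view of Eq. (1),
$$\xi_{all}=-2\ln\mu.\tag{12}$$

If $r_0+r_1=1$, then $\mu=2\sqrt{r_0r_1}=1-\delta^2$, so Theorem 1 gives $\xi_{sep}\le-\ln\mu$. A single photon has $Q_{1/2}=\mu$ and attains this bound. ∎

### C. Bright memories

We now reproduce this measurement without an idler. We rely on the standard fact that the smaller part of a random pure state is almost maximally mixed [18]. Random symmetric states have been used before in loss-tolerant metrology [19].

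**Lemma 11.** *Let $p$ have finite support, and make choice (ii). There are pure idler-free transmitters on $M$ modes with photon-number distribution $p$, and measurements, such that as $M\to\infty$*
$$e_1\to0,\qquad e_0\to\mathcal A(p)+\epsilon,\qquad\text{where }\ \epsilon=\sum_{n}\sum_{k\ge n/2}p_nB_0(k|n).$$

**Proof.** Let $\mathcal H_n=\mathrm{Sym}^n(\mathbb C^M)$ and $d_n=\dim\mathcal H_n$. For $k<m$ we have $d_k/d_m\to0$ as $M\to\infty$. Choose independent, uniformly random unit vectors $\psi_n\in\mathcal H_n$, and transmit $\sum_n\sqrt{p_n}\,\psi_n$.

Write $\psi_{n,k}$ for $\psi_n$ regarded as a vector of $\mathcal H_{n-k}\otimes\mathcal H_k$. The joint state of the reflected and lost light is
$$\Psi_u=\sum_{n,k}\sqrt{p_nB_u(k|n)}\;\psi_{n,k}.$$

*Step 1: resolved pairs are almost maximally entangled.* Let $j=(n,k)$ be resolved and put $m=n-k>k$. Let $\omega$ be the marginal of $\psi_j$ on $\mathcal H_k$, with eigenvalues $\lambda_i$. Let $P$ be the projector onto $\mathcal H_n\subset\mathcal H_m\otimes\mathcal H_k$, and let $F$ swap two copies of this space. Then
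$$\mathbb E\,|\psi_n\rangle\langle\psi_n|^{\otimes2}=\frac{(P\otimes P)(1+F)}{d_n(d_n+1)}.$$
Both partial traces of $P$ are multiples of the identity, by Schur's lemma. Therefore
$$\mathbb E\,\mathrm{Tr}\,\omega^2=\frac{d_n}{d_n+1}\Big(\frac1{d_k}+\frac1{d_m}\Big).$$

Fix a maximally entangled unit vector $\Phi_k\in\mathcal H_k\otimes\mathcal H_k$. Replacing all $d_k$ Schmidt coefficients of $\psi_j$ by $d_k^{-1/2}$ gives a vector $(W_j\otimes1)\Phi_k$, where $W_j:\mathcal H_k\to\mathcal H_m$ is an isometry depending only on $\psi_n$. We have
$$\|\psi_j-(W_j\otimes1)\Phi_k\|^2=\sum_i\big(\sqrt{\lambda_i}-d_k^{-1/2}\big)^2\le d_k\mathrm{Tr}\,\omega^2-1.\tag{13}$$
The expectation of the right side is at most $d_k/d_m$.

*Step 2: different pairs are distinguishable.* Let $\Pi_j=W_jW_j^\dagger$, and let $i=(n',k')$ be any other pair, resolved or not. If $n'-k'\ne m$, then $(\Pi_j\otimes1)\psi_i=0$. Otherwise $n'\ne n$, so $\psi_i$ is independent of $\Pi_j$. Its expected marginal on $\mathcal H_m$ is maximally mixed, and hence
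$$\mathbb E\,\|(\Pi_j\otimes1)\psi_i\|^2=d_k/d_m.\tag{14}$$
There are finitely many pairs, and their number does not depend on $M$. For each $M$ we can thus fix the $\psi_n$ so that all the norms in Eqs. (13) and (14) tend to zero.

*Step 3: the receiver.* Number the resolved pairs $1,\dots,J$ and put
$$K_j=\Pi_j(1-\Pi_{j-1})\cdots(1-\Pi_1),\qquad K_\perp=(1-\Pi_J)\cdots(1-\Pi_1).$$
These are the Kraus operators of a sequential measurement. Hence
$$U=\sum_j|j\rangle\otimes W_j^\dagger K_j+|\perp\rangle\otimes K_\perp$$
is an isometry on the reflected light.

By Steps 1 and 2, up to errors vanishing in norm, $U\otimes1$ maps a resolved $\psi_{n,k}$ to $|n,k\rangle\otimes\Phi_k$ and an unresolved one to $|\perp\rangle\otimes\psi_{n,k}$. Since $\Phi_k$ does not depend on $n$,
$$(U\otimes1)\Psi_u=\sum_k\phi_{u,k}\otimes\Phi_k+|\perp\rangle\otimes\chi_u+o(1),\qquad\|\chi_0\|^2=\epsilon.$$
Measure the first register. Guess $u=1$ on the span of $|\perp\rangle$ and the $\phi_{1,k}$, and $u=0$ otherwise. This gives the stated errors. ∎

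**Proof of Theorem 4.** Take $p$ from Lemma 10 with choice (ii). Since $q_0<1/2$, the binomial Chernoff bound gives
$$\epsilon\le(2\sqrt{r_0q_0})^{n_0}\le\mu^{2n_0}.$$
Apply Lemma 11 and Eq. (5), letting first $M\to\infty$ and then $s\to1$. The supremum of $\xi$ over pure idler-free transmitters is then at least
$$\frac{-2n_0\ln\nu-\ln(C+1)}{n_0+C}.$$
Let $n_0\to\infty$ and then $\nu\to\mu$, and compare with Eq. (1).

For the last assertion, write $\sqrt{r_u}=\cos\theta_u$ with $0<\theta_1<\theta_0<\pi/2$. Then $\mu^2=\cos^2(\theta_0-\theta_1)\ge r_0$. Moreover, $r_0\ge2\sqrt{r_0q_0}$ when $r_0\ge4/5$. ∎

## V. Low-contrast limit

### A. Memory cells

**Proof of Theorem 5.** We have $2(1-\mu)=\delta^2+(\sqrt{q_0}-\sqrt{q_1})^2$. By Eqs. (11) and (12),
$$\frac{\xi_{all}}{\xi_c}=\frac{-2\ln\mu}{\delta^2}\to1+\frac r{1-r}=\frac1{1-r}.$$
If $r<1/2$, Theorem 1 eventually applies, and $\kappa/\delta^2\to1$. If $r>1/2$, then $\mu\to1$ while $2\sqrt{r(1-r)}<1$, so Theorem 4 eventually applies. ∎

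### B. General objects

**Proof of Theorem 7.** A coherent state with amplitude vector $\alpha$ gives $Q_s=\exp(-t^2\|Y\alpha\|^2)$. Joint concavity and Jensen's inequality then give $\xi_c=t^2\|Y\|^2$. If $\|Z\|^2<1/2$, Theorem 9 applies for small $t$ and yields $\xi_{sep}/t^2\to\|Y\|^2$.

*Upper bound on $\xi_{all}$.* Fix $g'>g$, and put
$$\nu=\sqrt{1-g't^2},\qquad W=(1-Z^\dagger Z)^{1/2},\qquad X=Z_1-\nu Z=tY+O(t^2).$$
The columns
$$V=\begin{pmatrix}Z\\W\end{pmatrix},\qquad\Delta=\begin{pmatrix}X\\-W^{-1}Z^\dagger X\end{pmatrix}$$
satisfy $V^\dagger V=1$ and $V^\dagger\Delta=0$. For small $t$ they also satisfy
$$\Delta^\dagger\Delta=X^\dagger(1-ZZ^\dagger)^{-1}X\le1-\nu^2.$$
Hence
$$V_0=\begin{pmatrix}V\\0\end{pmatrix},\qquad V_1=\begin{pmatrix}\nu V+\Delta\\(1-\nu^2-\Delta^\dagger\Delta)^{1/2}\end{pmatrix}$$
are isometries with top blocks $Z_0$ and $Z_1$, and $V_0^\dagger V_1=\nu$.

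Apply $\Gamma(V_0)$ and $\Gamma(V_1)$ to a purification of any transmitter. The two outputs have overlap $\sum_np_n\nu^n\ge\nu^N$, so Lemma 8 gives $Q_s\ge\nu^{2N}$. Thus $\xi_{all}\le-\ln(1-g't^2)$. Letting $g'\to g$ gives $\limsup\xi_{all}/t^2\le g$.

*Lower bound with idlers.* Choose input and output bases in which $Z=\mathrm{diag}(z_1,\dots,z_D)$ with $z_j\ge0$. Fix $\lambda\in(0,1)$ and a unit vector $v$. Prepare each signal mode $\hat a_j$ and an idler $\hat\imath_j$ in the two-mode squeezed vacuum annihilated by $\hat a_j-\lambda\hat\imath_j^\dagger$. Then displace the signals by $v/t$. The energy is $t^{-2}+O(1)$.

The receiver displaces the reflected modes $\hat b_j$ by $-Zv/t$. For $u=0$ the resulting state $\omega$ does not depend on $t$, and it lies in the joint vacuum of the canonical modes
$$\hat c_j=\frac{\hat b_j-\lambda z_j\hat\imath_j^\dagger}{\sqrt{1-\lambda^2z_j^2}}.$$
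For $u=1$ the state converges in trace norm, as $t\to0$, to $\omega$ displaced by $Yv$. This follows from displacement covariance and the strong continuity of $\Gamma$.

Guess $u=0$ if all the $\hat c_j$ are found in the vacuum. Then $e_0=0$ and $e_1\to e^{-x}$, where
$$x=\|(1-\lambda^2ZZ^\dagger)^{-1/2}Yv\|^2.$$
Equation (5) gives $\liminf\xi_{all}/t^2\ge(1-s)x$. Letting $s\to0$ and $\lambda\to1$, and optimizing $v$, we obtain $\liminf\xi_{all}/t^2\ge g$.

*Removal of the idlers for $\|Z\|^2>1/2$.* Encode a qubit in one photon shared between two temporal copies of the brightest singular mode. The object $Z$ acts on it as an erasure channel with erasure probability $1-\|Z\|^2<1/2$. Such a channel has positive quantum capacity [20].

Fix $\epsilon>0$. Truncate the idlers to a sufficiently large finite dimension, and encode them in finitely many of these qubits, sent as additional signal modes. The code can be chosen so that, for the object $Z$, the decoded joint state is within trace distance $\epsilon$ of $\omega$.

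The new transmitter has $L=0$. The code does not depend on $t$, so the energy is still $t^{-2}+O(1)$. By the same continuity argument, decoding followed by the previous measurement has $e_0\le\epsilon$ and $\limsup e_1\le e^{-x}+\epsilon$. Hence
$$\liminf_{t\to0}\frac{\xi_{sep}}{t^2}\ge-\ln\!\big[\epsilon^s+(e^{-x}+\epsilon)^{1-s}\big].$$
Let $\epsilon\to0$, then $s\to0$ and $\lambda\to1$, and optimize $v$. This gives $\liminf\xi_{sep}/t^2\ge g$, which matches the upper bound. ∎
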